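# A Sharp Asymptotic Threshold on the Sigma Term for an SQP-Type Method in Degenerate Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, and Zhang (2008) proved that the local SQP-type method for nonlinear semidefinite programming converges quadratically under constraint nondegeneracy and the strong second-order sufficient condition with the sigma term. We replace nondegeneracy by Robinson's constraint qualification and impose the second-order condition at every multiplier. Let $\kappa$ bound the variation of the second-order form over the multipliers, and let $\sigma$ bound the sigma term relative to this form. For $\kappa=1+\eta/\sigma$, with $\eta$ fixed and $\sigma\to\infty$, we prove that the worst-case local convergence factor is $\exp((\Gamma(\eta)+o(1))/\sigma^2)$. The function $\Gamma$ is explicit and changes sign at $\eta=4\sqrt2/9$. Above this value, for large $\sigma$, minimum norm steps can diverge from points arbitrarily close to the solution. For $\kappa=1$ the method is locally convergent for every $\sigma$, but any $\sigma>0$ allows merely linear convergence from almost every nearby starting point.

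## 1. Introduction

This note concerns the problem

$$\min f(x)\quad\text{s.t. } h(x)=0,\ \ g(x)\in\mathcal S^p_+, \tag{1.1}$$

with $C^2$ data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and $g:\mathbb R^n\to\mathcal S^p$. Here $\mathcal S^p_+$ is the positive semidefinite cone in the space $\mathcal S^p$ of symmetric matrices.

Fares et al. (2002) [1] and Correa and Ramírez (2004) [2] analyzed an SQP-type method for (1.1) under second-order conditions that omit the sigma term, that is, the curvature of $\mathcal S^p_+$. Wang et al. (2008) [3, Theorem 3.3] showed that the sigma term can be included. Under nondegeneracy and the strong second-order sufficient condition (SSOSC) of Sun (2006) [4], taking a minimum norm stationary point of each subproblem gives quadratic convergence. Mohammadi et al. (2019) [5], extending a theorem of Bonnans (1994) [6], obtained superlinear convergence under second-order sufficiency and the strict Robinson constraint qualification. The hypotheses of [3, 5, 6] all force the multiplier to be unique.

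For nonlinear programs with several multipliers, Wright (1998, 2002) [7, 8] observed that changes in the multiplier estimate can spoil an SQP step, and he studied modifications that prevent this. Attraction to critical multipliers is another known cause of slow convergence [9], but it is absent when every multiplier satisfies the second-order condition. For conic constraints, Diehl et al. (2006) [10] showed that positive definite approximations of the Hessian can destroy superlinear convergence. We keep the exact Hessian.

We ask whether the sigma term remains harmless when nondegeneracy is weakened to Robinson's constraint qualification (CQ). It does not, and its effect can be measured by two numbers. The number $\kappa\ge1$ bounds the variation over the multipliers of the quadratic form in the SSOSC. The number $\sigma\ge0$ bounds the sigma term relative to that form. The case $\kappa=1$ includes the setting of [3]. It also includes problems with many multipliers, since the form is independent of the multiplier under a constant rank condition of Andreani et al. [11] and under the joint error bound of Zheng and Ding (2026) [12, Theorem 5.2].

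Define

$$\Gamma(\eta)=\begin{cases}\dfrac{\eta-1}{2},&0\le\eta\le\dfrac29,\\[2mm] \dfrac{9\eta^2}{8}-\dfrac49,&\eta\ge\dfrac29.\end{cases} \tag{1.2}$$

For $\kappa=1+\eta/\sigma$ and $\sigma\to\infty$, we prove matching upper and lower bounds $\exp((\Gamma(\eta)+o(1))/\sigma^2)$ on the worst-case factor per iteration of the primal error. The lower bound holds for the minimum norm rule of [3]. Thus, when $\kappa=1$, reducing the error by a factor $e$ takes $(2+o(1))\sigma^2$ iterations on average in the worst case. Every $\kappa>1$ allows divergence if the sigma term is large enough. We know of no earlier bounds of this kind for the unmodified method.

Section 2 collects the optimality conditions and derives two relations satisfied by rescaled steps. Section 3 proves the upper and lower bounds and ends with a $3\times3$ example on which superlinear convergence almost never occurs.

## 2. Preliminaries

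We identify a symmetric matrix $A$ with the bilinear form $A(u,v)=u^TAv$ and write $A(u)=A(u,u)$. The Euclidean norm is $\|\cdot\|$, and matrices carry the trace inner product.

### 2.1. Optimality conditions

For $\pi=(\lambda,\mu)$, let $L(x,\pi)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. The multiplier set at a feasible point $\bar x$ is

$$\Lambda=\{\pi:\ \nabla_xL(\bar x,\pi)=0,\ \mu\preceq0,\ \langle\mu,g(\bar x)\rangle=0\}.$$

Assume $\Lambda\ne\emptyset$. The critical cone is

$$C=\{v:\ \nabla f(\bar x)^Tv=0,\ Dh(\bar x)v=0,\ Dg(\bar x)v\in T_{\mathcal S_+^p}(g(\bar x))\}.$$

For $\pi\in\Lambda$, put

$$H_\pi=\nabla^2_{xx}L(\bar x,\pi),\qquad S_\pi(u,v)=-2\big\langle\mu,(Dg(\bar x)u)\,g(\bar x)^\dagger\,(Dg(\bar x)v)\big\rangle,\qquad Q_\pi=H_\pi+S_\pi .$$

The positive semidefinite form $S_\pi$ is the contribution of the sigma term. We say that the SSOSC holds at $\pi$ if $Q_\pi$ is positive definite on the subspace $\operatorname{aff}C$.

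Robinson's CQ means that no nonzero $\pi$ satisfies $Dh(\bar x)^*\lambda+Dg(\bar x)^*\mu=0$, $\mu\preceq0$, and $\langle\mu,g(\bar x)\rangle=0$. Under this CQ we use the following facts from [13, Sections 2.3, 3.1, and 5.3].

- The set $\Lambda$ is compact, and a local minimizer has a multiplier.
- The CQ persists under small $C^1$ perturbations, and the distance from $\bar x$ to the perturbed feasible set tends to zero with the perturbation.
- If $Q_\pi>0$ on $C\setminus\{0\}$ for some $\pi\in\Lambda$, then $\bar x$ is a strict local minimizer.

**Definition 2.1.** The point $\bar x$ is *of type $(\kappa,\sigma)$* if $\Lambda\neq\emptyset$, Robinson's CQ holds, and some inner product norm $|\cdot|$ on $\operatorname{aff}C$ satisfies

$$|v|^2\le Q_\pi(v)\le\kappa|v|^2,\qquad S_\pi(v)\le\sigma|v|^2\qquad(v\in\operatorname{aff}C,\ \pi\in\Lambda). \tag{2.1}$$

By compactness, $\bar x$ is of some type whenever Robinson's CQ holds and the SSOSC holds at every multiplier. We assume this for the rest of the section.

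### 2.2. Steps of the method

The subproblem at $(x,\pi)$ is

$$\begin{aligned}&\min_{\Delta x}\ \nabla f(x)^T\Delta x+\tfrac12\Delta x^T\nabla^2_{xx}L(x,\pi)\Delta x\\ &\text{s.t. } h(x)+Dh(x)\Delta x=0,\quad g(x)+Dg(x)\Delta x\succeq0 .\end{aligned} \tag{2.2}$$

If $(\Delta x,\pi^+)$ is a KKT pair of (2.2) and $x^+=x+\Delta x$, we call $(x,\pi)\to(x^+,\pi^+)$ a *step*. The method analyzed in [3, Theorem 3.3] is the following.

**Algorithm 2.2.** Given $(x^0,\pi^0)$, take for $k=0,1,\dots$ a step $(x^k,\pi^k)\to(x^{k+1},\pi^{k+1})$ for which $\|x^{k+1}-x^k\|$ is smallest.

Write $U_r=\{(x,\pi):\|x-\bar x\|<r,\ \operatorname{dist}(\pi,\Lambda)<r\}$.

**Lemma 2.3.** (i) *Along steps with $\pi$ bounded and $x,x^+\to\bar x$, we have $\operatorname{dist}(\pi^+,\Lambda)\to0$.*

(ii) *For every $r>0$ there is $r'>0$ such that minimum norm steps from $U_{r'}$ exist and end in $U_r$.*

*Proof.* If $\pi^+$ were unbounded in (i), a limit of $\pi^+/\|\pi^+\|$ would violate Robinson's CQ. So $\pi^+$ is bounded, and its cluster points lie in $\Lambda$.

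For (ii), it suffices to consider $(x,\pi)\to(\bar x,\nu)$ with $\nu\in\Lambda$. The subproblem at $(\bar x,\nu)$ satisfies Robinson's CQ at $\Delta x=0$, with critical cone $C$, multiplier $\nu$, and second-order form $Q_\nu$. Hence $0$ is its only minimizer in a small closed ball. The perturbed subproblems have feasible points tending to $0$, so their minimizers in this ball tend to $0$ and are stationary. The multipliers of small stationary points are bounded as in (i). Therefore the stationary points in a small closed ball form a closed set, and the minimum norm is attained. This norm tends to zero, and (i) applies. □

The next lemma uses the Schur complement and rescaling arguments customary in perturbation analysis [13]. It needs neither strict complementarity nor an error bound for $\Lambda$.

**Lemma 2.4.** *Consider a sequence of steps and of numbers $\tau\downarrow0$ such that*

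$$\pi\to\nu\in\Lambda,\qquad\pi^+\to\nu'\in\Lambda,\qquad (x-\bar x)/\tau\to u,\qquad (x^+-\bar x)/\tau\to v .$$

*Then $v\in C$ and*

$$Q_{\nu'}(v)=(H_{\nu'}-H_\nu)(v-u,v). \tag{2.3}$$

*If $u\in C$, then also*

$$Q_\nu(v)\le Q_{\nu'}(u,v). \tag{2.4}$$

*Proof.* Let $d=v-u$. We may take $\bar x=0$ and $g(0)=\operatorname{diag}(A,0)$ with $A\succ0$, and we partition matrices accordingly. Write $g'=Dg(0)$ and

$$Y=g(x)+Dg(x)\Delta x=g(0)+\tau g'v+o(\tau),\qquad\varphi=f(x)+\nabla f(x)^T\Delta x-f(0).$$

Every $C^2$ function $F$ satisfies

$$F(x)+DF(x)\Delta x=F(0)+DF(0)x^++\tfrac{\tau^2}{2}\big(D^2F(0)(v)-D^2F(0)(d)\big)+o(\tau^2). \tag{2.5}$$

Let $\tilde\pi=(\tilde\lambda,\tilde\mu)\in\Lambda$. Since $Y_{22}\succeq Y_{21}Y_{11}^{-1}Y_{12}$, we have $\langle\tilde\mu,Y\rangle\le-\frac{\tau^2}2S_{\tilde\pi}(v)+o(\tau^2)$. Applying (2.5) to $L(\cdot,\tilde\pi)$ gives

$$2\varphi/\tau^2\ge Q_{\tilde\pi}(v)-H_{\tilde\pi}(d)+o(1). \tag{2.6}$$

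Stationarity in (2.2) gives $\nabla_xL(0,\pi^+)/\tau\to q:=-H_{\nu'}u-H_\nu d$. Define the linear form

$$\psi(w)=S_{\nu'}(v,w)-q^Tw=Q_{\nu'}(v,w)-(H_{\nu'}-H_\nu)(d,w).$$

Put $W=Y_{11}^{-1}Y_{12}=\tau A^{-1}(g'v)_{12}+o(\tau)$. From $Y\mu^+=0$ we get $\mu^+_{12}=-W\mu^+_{22}$ and $\mu_{11}^+=W\mu_{22}^+W^T$. Hence $\langle\mu^+,g(0)\rangle=-\frac{\tau^2}{2}S_{\nu'}(v)+o(\tau^2)$, and (2.5) applied to $L(\cdot,\pi^+)$ gives

$$2\varphi/\tau^2\to Q_{\nu'}(v)-H_{\nu'}(d)-2\psi(v). \tag{2.7}$$

In particular $\nabla f(0)^Tv=0$. The linearized constraints give $Dh(0)v=0$ and $(g'v)_{22}\succeq0$, so $v\in C$.

For $w\in C$ we have $(g'w)_{22}\succeq0$, and therefore

$$\nabla_xL(0,\pi^+)^Tw=\langle\mu^+,g'w\rangle\le2\langle\mu_{12}^+,(g'w)_{12}\rangle+O(\tau^2)=\tau S_{\nu'}(v,w)+o(\tau).$$

Thus $\psi\ge0$ on $C$. Comparing (2.7) with (2.6) for $\tilde\pi=\nu'$ gives $\psi(v)\le0$. So $\psi(v)=0$, which is (2.3). Comparing them for $\tilde\pi=\nu$ gives

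$$Q_\nu(v)\le Q_{\nu'}(v)-(H_{\nu'}-H_\nu)(d)=Q_{\nu'}(u,v)-\psi(u),$$

which proves (2.4). □

### 2.3. The local convergence factor

**Definition 2.5.** The *local factor* $\rho(\bar x)$ is the infimum of the numbers $\rho>0$ with the following property. There are $r>0$ and $M\ge1$ such that any consecutive steps $(x^0,\pi^0)\to\dots\to(x^k,\pi^k)$ within $U_r$ satisfy $\|x^k-\bar x\|\le M\rho^k\|x^0-\bar x\|$.

A *chain of length $m$* consists of $v_0,\dots,v_m\in C\setminus\{0\}$ and $\nu_0,\dots,\nu_m\in\Lambda$ such that (2.3) and (2.4) hold for each $(u,v,\nu,\nu')=(v_k,v_{k+1},\nu_k,\nu_{k+1})$.

**Proposition 2.6.** (i) *If, for all large $m$, every chain of length $m$ satisfies $|v_m|\le\rho_0^m|v_0|$, then $\rho(\bar x)\le\rho_0$.*

(ii) *If $\rho(\bar x)<1$, then Algorithm 2.2 is locally convergent. More precisely, from every point of some $U_r$ it is well defined, $\operatorname{dist}(\pi^k,\Lambda)\to0$, and $\limsup_k\|x^k-\bar x\|^{1/k}\le\rho(\bar x)$.*

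*Proof.* Let $\bar x=0$. There is $K$ such that

$$\|x^+\|\le K\|x\| \tag{2.8}$$

for all steps within a small $U_r$. Otherwise Lemma 2.4, with $\tau=\|x^+\|$, would give $u=0$ and $v\in C\setminus\{0\}$, contradicting (2.4).

For (i), let $\rho>\rho_0$. By equivalence of norms, we can fix $m$ so that every chain of length $m$ with $\|v_0\|\le K$ has $\|v_m\|<\rho^{m+1}$. Suppose that every $U_r$ contains $m+1$ consecutive steps with $\|x^{m+1}\|>\rho^{m+1}\|x^0\|$. Let $r\to0$, and pass to a subsequence along which $x^{k+1}/\|x^0\|\to v_k$ and the multipliers converge. By (2.8) and Lemma 2.4, the limits form a chain with $\|v_0\|\le K$ and $\|v_m\|\ge\rho^{m+1}$, a contradiction. Splitting a sequence into blocks of $m+1$ steps, and using (2.8) for the remainder, proves (i).

For (ii), take $\rho<1$, $r$, and $M$ from Definition 2.5, and take $r'\le r$ from Lemma 2.3(ii). By Lemma 2.3(i), there is $r''>0$ such that a step from $U_{r'}$ with $\|x\|,\|x^+\|<r''$ ends in $U_{r'}$. If the starting point lies in $U_{r'}$ and $M\|x^0\|<r''$, induction keeps all iterates in $U_{r'}$. Hence $x^k\to0$ and $\operatorname{dist}(\pi^k,\Lambda)\to0$. Applying Definition 2.5 to the tails of the sequence gives the rate. □

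## 3. Convergence and divergence of the SQP-type method

### 3.1. Upper bounds on the local factor

**Theorem 3.1.** (i) *If $\bar x$ is of type $(1,\sigma)$, then $\rho(\bar x)\le\sigma/\sqrt{1+\sigma^2}$.*

(ii) *For every $\eta\ge0$ there are $c_\eta$ and $\sigma_\eta$, depending only on $\eta$, such that every point of type $(1+\eta/\sigma,\sigma)$ with $\sigma\ge\sigma_\eta$ satisfies*

$$\rho(\bar x)\le\exp\Big(\frac{\Gamma(\eta)}{\sigma^2}+\frac{c_\eta}{\sigma^3}\Big).$$

*Proof.* We apply Proposition 2.6(i). All inner products and operator norms in this proof refer to $(\operatorname{aff}C,|\cdot|)$.

In (i), $H_{\nu'}-H_\nu=S_\nu-S_{\nu'}$ has norm at most $\sigma$, so (2.3) gives $|v|\le\sigma|v-u|$. Inequality (2.4) gives $|v|^2+|v-u|^2\le|u|^2$. Hence $(1+\sigma^2)|v|^2\le\sigma^2|u|^2$.

For (ii), let $\varepsilon=1/\sigma$ and take a chain of length $m\ge\varepsilon^{-3}$. Constants in $O(\cdot)$ depend only on $\eta$. Divide all forms by $1+\eta\varepsilon/2$, which preserves (2.3) and (2.4), and denote the resulting forms at $\nu_k$ by $Q_k$ and $H_k$. Then

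$$P_k:=Q_k-I,\qquad T_k:=2\varepsilon H_k+(1-2\varepsilon)I$$

have norms at most $\eta\varepsilon/2$ and $1+\eta\varepsilon^2$, respectively. Put

$$e_k=\frac{v_k}{|v_k|},\qquad s_k=e_{k+1}-e_k,\qquad r_k=\frac{|v_{k+1}|}{|v_k|},\qquad P_ke_k=\alpha_ke_k+q_k\quad(q_k\perp e_k).$$

Note that $\langle e_{k+1},s_k\rangle=-\langle e_k,s_k\rangle=|s_k|^2/2$. By (2.4), there are $\ell_k\ge0$ with

$$r_k=\exp(-\ell_k)\frac{Q_{k+1}(e_k,e_{k+1})}{Q_k(e_{k+1})}=1+\alpha_{k+1}-\alpha_k+O(E_k),\qquad E_k:=\varepsilon^2+|s_k|^2+\ell_k. \tag{3.1}$$

Let $X,Y,\bar\ell,\bar E,G$ be the averages over $0\le k<m$ of $|s_k|^2$, $|s_k-s_{k-1}|^2$, $\ell_k$, $E_k$, and $\log r_k$, where $s_{-1}:=s_{m-1}$. Then $Y\le4X$, and the average of $|s_{k-1}+2s_k|^2$ is $9X-2Y$. Also put

$$A=\frac1m\sum_{k=0}^m\alpha_k^2,\qquad B=\frac1m\sum_{k=0}^m|q_k|^2,\qquad\text{so that}\quad A+B\le\Big(1+\frac1m\Big)\frac{\eta^2\varepsilon^2}4 .$$

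We must show that $G\le\Gamma(\eta)\varepsilon^2+O(\varepsilon^3)$.

We first bound $G$ in terms of the changes of direction. For $1\le k<m$,

$$\begin{aligned}Q_k(e_{k-1},e_k)-Q_k(e_{k+1})&=-\tfrac12|s_{k-1}|^2-P_k(e_k,s_{k-1}+2s_k)-P_k(s_k)\\&=-\tfrac12|s_{k-1}|^2-\langle q_k,s_{k-1}+2s_k\rangle+O\big(\varepsilon(E_{k-1}+E_k)\big).\end{aligned}$$

Take logarithms in the first equality of (3.1), sum over $k$, and pair the two terms containing $Q_k$. Using $\log t\le t-1$, $Q_k(e_{k+1})=1+O(\varepsilon)$, and the Cauchy–Schwarz inequality, we obtain

$$G\le\sqrt{B(9X-2Y)}-\tfrac12X-\bar\ell+O(\varepsilon\bar E). \tag{3.2}$$

The end terms contribute at most $O(1/m)=O(\varepsilon\bar E)$.

Next we show that successive steps cannot be too similar. Dividing (2.3) by $|v_k||v_{k+1}|$ gives

$$2\varepsilon r_kQ_{k+1}(e_{k+1})=(T_{k+1}-T_k)\big(s_k+(r_k-1)e_{k+1},e_{k+1}\big).$$

By (3.1), this implies

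$$2\varepsilon=T_{k+1}\big(s_k+(\alpha_{k+1}-\alpha_k)e_{k+1},e_{k+1}\big)-T_k\big(s_k+(\alpha_{k+1}-\alpha_k)e_k,e_k\big)+O(E_k).$$

Summation by parts yields

$$2\varepsilon=-\frac1m\sum_{k=1}^{m-1}T_k(z_k,e_k)+O(\bar E),\qquad z_k=s_k-s_{k-1}+(\alpha_{k+1}-2\alpha_k+\alpha_{k-1})e_k .$$

The cross term in $|z_k|^2$ is $O(\varepsilon(E_{k-1}+E_k))$, and the squared second differences of $\alpha_k$ sum to at most $16mA$. Therefore

$$2\varepsilon\le\big(Y+16A+O(\varepsilon\bar E)\big)^{1/2}+O(\bar E). \tag{3.3}$$

If $G\le-\varepsilon^2$, we are done because $\Gamma\ge-1/2$. Otherwise (3.2) and $\sqrt{9BX}\le9B+X/4$ give $\bar E=O(\varepsilon^2)$ for small $\varepsilon$. Then (3.3) gives $Y+16A\ge4\varepsilon^2-O(\varepsilon^3)$. For every $\omega\ge9/2$,

$$\begin{aligned}G&\le\omega B+\frac{9X-2Y}{4\omega}-\frac X2+O(\varepsilon^3)\\&\le\omega B-\Big(2-\frac1\omega\Big)\frac Y{16}+O(\varepsilon^3)\\&\le\omega(A+B)-\Big(2-\frac1\omega\Big)\frac{\varepsilon^2}4+O(\varepsilon^3).\end{aligned}$$

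The second line uses $X\ge Y/4$, the third uses $2-1/\omega\le\omega$, and the error terms are uniform in $\omega$. Take $\omega=\max\{9/2,1/\eta\}$, or let $\omega\to\infty$ if $\eta=0$. With this choice $(\omega\eta^2+1/\omega-2)/4=\Gamma(\eta)$, and the bound on $A+B$ completes the proof. □

### 3.2. A matching lower bound

The sigma term allows us to prescribe the Hessians and the second-order forms separately. Let $Q_j\succ0$ and $S_j\succeq0$ be finitely many matrices of one size, put $H_j=Q_j-S_j$, and let $c\in\mathbb R$. In the variables $x=(t,u)$, with $t\in\mathbb R$, consider

$$\min\ t+\frac c2\|u\|^2\quad\text{s.t.}\quad\bigoplus_j\begin{pmatrix}2I&S_j^{1/2}u\\u^TS_j^{1/2}&t-\frac12(H_j-cI)(u)\end{pmatrix}\succeq0 . \tag{3.4}$$

The *weight* $w_j$ of a matrix $\mu$ is minus the last entry of its $j$th diagonal block. We write $H_w=\sum_jw_jH_j$, and similarly $S_w$ and $Q_w$. The weight vector concentrated at $i$ is denoted by $\mathbf 1_i$.

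**Lemma 3.2.** *The origin is the unique minimizer of (3.4). Robinson's CQ holds there, and $C=\{t=0\}$. The weight vectors of its multipliers are exactly the probability vectors $w$, and the corresponding forms on $C$ are $H_w,S_w,Q_w$.*

*From $(t,u)$ with weights $\mathbf 1_i$, there is a step to $(t^+,v)$ with weights $w$ if and only if $w$ is a probability vector and, with $d=v-u$,*

$$Q_wv=(H_w-H_i)d,\qquad\operatorname{supp}w\subseteq\operatorname*{argmax}_j\{Q_j(v)-H_j(d)\}, \tag{3.5}$$

$$2t^+=\max_j\{Q_j(v)-H_j(d)\}-c(\|v\|^2-\|d\|^2). \tag{3.6}$$

*Proof.* By Schur complements, the constraint says that the objective is at least $\frac12Q_j(u)$ for every $j$. Increasing $t$ from the origin makes the matrix positive definite, which gives Robinson's CQ. Stationarity in $t$ means $\sum_jw_j=1$. The other assertions about the origin follow from the definitions.

The $j$th linearized block is positive semidefinite exactly when

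$$2t^++c(\|v\|^2-\|d\|^2)\ge Q_j(v)-H_j(d).$$

Its complementary multiplier blocks are $-w_j\zeta_j\zeta_j^T$, where $\zeta_j=(-\frac12S_j^{1/2}v,1)$, $w_j\ge0$, and $w_j=0$ unless equality holds. Stationarity in $u$ reads $H_id+H_wu+S_wv=0$, which is the equation in (3.5). The off-diagonal blocks of $\mu$ enter none of these equations and may be taken to be zero. □

**Theorem 3.3.** *Let $\eta\ge0$ and $\gamma_0<\Gamma(\eta)$. For every sufficiently large $\sigma$ there are a problem (3.4) whose minimizer is of type $(1+\eta/\sigma,\sigma)$, a multiplier $\bar\pi\in\Lambda$, a vector $\hat x\ne0$, and a number $\rho\ge\exp(\gamma_0/\sigma^2)$ with the following property.*

*If Algorithm 2.2 starts at $(s\hat x,\bar\pi)$ with any $s>0$, then every subproblem has a unique minimum norm stationary point, and*

$$\|x^k\|=\rho^k\|x^0\|\qquad(k\ge0).$$

*In particular, $\rho(0)\ge\rho$. The dimensions of the problem depend only on $\eta$ and $\gamma_0$.*

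*Proof.* We build a cyclic sequence of steps, and then add variables that make all competing steps longer.

*Step 1: a closed polygon.* From (1.2),

$$\Gamma(\eta)=\sup_{z>1}\Big\{\frac{\eta z}2-\frac{z^2+8}{18}\Big\}.$$

Choose $z>1$, $\beta$, and $\gamma$, with $\beta=0$ if $\eta=0$ and $0<\beta<\eta$ otherwise, such that

$$\gamma_0<\gamma<\frac{\beta z-X}2,\qquad X:=\frac{z^2+8}9>1. \tag{3.7}$$

Take an even $N\ge6$ with $\sin^2(\pi/N)<1/X$. Let $R$ be the cyclic shift of $\mathbb R^N$, let $e=N^{-1/2}(1,\dots,1)^T$, and let $\mathcal E=e^\perp$.

For $0\neq\delta\in\mathcal E$, the ratio $\|R\delta-\delta\|^2/\|\delta\|^2$ is the mean of the numbers $4\sin^2(\pi i/N)$, $1\le i<N$, weighted by the squared moduli of the Fourier coefficients of $\delta$. So we can choose $\delta$, with all these coefficients nonzero, such that

$$\|\delta\|^2=X,\qquad\|R\delta-\delta\|=2 .$$

The vectors $\delta_j=R^j\delta$, $j\in\mathbb Z_N$, span $\mathcal E$ and sum to zero. Hence any $N-1$ of them are independent. Choose $\xi\in\mathcal E$ with $R\xi-\xi=\delta$, and put

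$$\xi_j=R^j\xi,\qquad a_j=\tfrac14(\delta_{j-1}-\delta_j),\qquad b_j=-\frac\beta{2z}(\delta_{j-1}+2\delta_j).$$

Since $\|\delta_{-1}+2\delta_0\|^2=9X-8=z^2$, we have

$$\|a_j\|=\tfrac12,\qquad\|b_j\|=\tfrac\beta2,\qquad\langle a_1-a_0,\delta_0\rangle=1 .$$

Changing $\gamma$ slightly within (3.7), we also arrange that

$$\gamma+\langle\xi_0+b_1,\delta_0\rangle\ne0. \tag{3.8}$$

*Step 2: an exact cycle.* For small $\varepsilon>0$, put

$$\rho=1+\gamma\varepsilon^2,\qquad u_k=\rho^k(e+\varepsilon\xi_k),\qquad d_0=u_1-u_0=\gamma\varepsilon^2e+\varepsilon\delta',$$

where $\delta'=\delta_0+\gamma\varepsilon^2\xi_1$. Define

$$Q_j=I+\varepsilon(eb_j^T+b_je^T),\qquad H_j=\frac\tau\varepsilon(ea_j^T+a_je^T)+R^jBR^{-j}+M\Pi_j .$$

Here $\Pi_j$ is the orthogonal projector with kernel $\operatorname{span}\{e,R^{j-1}\delta',R^j\delta'\}$. The numbers $\tau,M$ and the symmetric matrix $B$, with $Be=0$, remain to be chosen.

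Since $\Pi_0d_0=\Pi_1d_0=0$, the equation

$$Q_1u_1=(H_1-H_0)d_0 \tag{3.9}$$

splits along $e$ and $\mathcal E$ into

$$\tau\langle a_1-a_0,\delta'\rangle=\rho(1+\varepsilon^2\langle b_1,\xi_1\rangle),\qquad(RBR^{-1}-B)\delta'=\rho(\xi_1+b_1)-\tau\gamma(a_1-a_0).$$

The first equation determines $\tau=1+O(\varepsilon^2)$.

To solve the second, we check that $B\mapsto(RBR^{-1}-B)\delta_0$ maps onto $\mathcal E$. If $y\in\mathcal E$ is orthogonal to its range, then $(R^{-1}y)\delta_{-1}^T$ and $y\delta_0^T$ have the same symmetric part. Factoring the associated quadratic form gives $y=s\delta_{-1}$ and $R^{-1}y=s\delta_0$ for some $s$. As $\delta_{-2}\ne\delta_0$, we get $y=0$. Surjectivity persists near $\delta_0$, so the second equation has a solution $B$ that stays bounded as $\varepsilon\to0$.

Now let $F_j=Q_j(u_1)-H_j(d_0)$. By (3.9),

$$\begin{aligned}F_1-F_0&=Q_1(u_0,u_1)-Q_0(u_1)\\&=\varepsilon^2\big(-\gamma-\tfrac12X-\langle b_0,\delta_{-1}+2\delta_0\rangle\big)+O(\varepsilon^4)\\&=\varepsilon^2\Big(\frac{\beta z-X}2-\gamma\Big)+O(\varepsilon^4),\end{aligned}$$

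which is positive by (3.7). For all $j$ we have $F_j=\|u_1\|^2+O(\varepsilon^2)-M\Pi_j(d_0)$, where the $O$-term does not depend on $M$. For $j\ne0,1$, the quotient $\Pi_j(d_0)/\varepsilon^2$ has a positive limit. Thus we can fix $M$, independently of $\varepsilon$, so that for all small $\varepsilon$,

$$F_1>F_j\qquad(j\ne1). \tag{3.10}$$

*Step 3: competing steps along two edges.* Let $V_j=\operatorname{span}\{R^{j-1}d_0,R^jd_0\}$, and let $P_j$ be the orthogonal projector with kernel $V_j$. For a probability vector $w$, put $\tilde w=w-\mathbf 1_0$. We claim that for small $\varepsilon$ the system

$$Q_w(u_0+d)=(H_w-H_0)d,\qquad\|d\|\le\|d_0\|,\qquad\tilde w_jP_jd=0\ \ (j\in\mathbb Z_N) \tag{3.11}$$

has only the solution $(d,w)=(d_0,\mathbf 1_1)$.

The first equation excludes $d=0$. It also excludes $w=\mathbf 1_0$, which would give $d=-u_0$, although $\|u_0\|>\|d_0\|$. So $d\in V_0\cap V_j$ for every $j\neq0$ with $w_j>0$. Any four of the vectors $R^jd_0$ are independent, because $R^jd_0/\varepsilon\to\delta_j$. Two cases remain, each with $|s|\le1$.

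In the first case, $\operatorname{supp}w\subseteq\{0,1\}$ and $d=sd_0$. By (3.9), $Q_w(u_0+sd_0)=w_1sQ_1u_1$. Subtract this from $Q_1u_1$ and take the component along $e$ to get

$$1-w_1s=O(\varepsilon^2)\big((1-w_1)+(1-s)\big).$$

Since $0\le(1-w_1)+(1-s)\le3(1-w_1s)$, this forces $w_1=s=1$ for small $\varepsilon$.

In the second case, $\operatorname{supp}w\subseteq\{-1,0\}$ and $d=sR^{-1}d_0$. Applying $R^{-1}$ to (3.9) gives

$$Q_w(u_0+sR^{-1}d_0)=-w_{-1}s\rho\,Q_0u_0 .$$

Suppose this occurs along a sequence $\varepsilon\to0$. The component along $e$ gives $w_{-1}\to1$ and $s\to-1$. The component in $\mathcal E$, divided by $\varepsilon$, then gives $b_{-1}-b_0=\delta_{-1}$. This is impossible, since $b_{-1}-b_0$ is a multiple of $\delta_{-2}+\delta_{-1}-2\delta_0$. The claim follows.

*Step 4: enforcing the minimum norm rule.* Fix such an $\varepsilon$. Add variables $y=(y_j)_{j\in\mathbb Z_N}$ with $y_j\in\mathbb R^N$, and for $0<\theta<1$ define

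$$\hat Q_j((u,y))=Q_j(u)+\theta^4\|y\|^2,\qquad\hat H_j((u,y))=H_j(u)+2\theta^3\langle y_j,P_ju\rangle .$$

Consider (3.5) for these forms at the point $(u_0,0)$, with $i=0$ and increment $(d,y)$. Its equation becomes

$$Q_w(u_0+d)=(H_w-H_0)d+\theta^3\sum_j\tilde w_jP_jy_j,\qquad\theta y_j=\tilde w_jP_jd . \tag{3.12}$$

By (3.9) and (3.10), the triple $(d,y,w)=(d_0,0,\mathbf 1_1)$ satisfies (3.5). We show that for small $\theta$ it is the only such triple with $\|(d,y)\|\le\|d_0\|$.

Take any sequence of such triples with $\theta\to0$. By (3.12), the cluster points of $(d,w)$ solve (3.11), so $d\to d_0$. The strict inequalities (3.10) and the support condition in (3.5) then force $w=\mathbf 1_1$ eventually. Eliminating $y$ from (3.12) and subtracting (3.9) gives

$$\big(Q_1-H_1+H_0-\theta^2(P_0+P_1)\big)(d-d_0)=0 . \tag{3.13}$$

The kernel of $P_0+P_1$ is $\mathbb Rd_0$. Hence the coefficient of $\theta^{2(N-1)}$ in the determinant of the matrix in (3.13) is a nonzero multiple of

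$$(Q_1-H_1+H_0)(d_0)=-Q_1(u_0,d_0)=-\varepsilon^2\big(\gamma+\langle\xi_0+b_1,\delta_0\rangle\big)+O(\varepsilon^4).$$

By (3.8), this is nonzero if $\varepsilon$ was chosen small enough. The matrix is therefore nonsingular for all small $\theta>0$, and so $d=d_0$ and $y=0$. Fix a $\theta$ for which the asserted uniqueness holds.

*Step 5: the semidefinite program.* Let $J$ be the quadratic form $\|u\|^2+\theta^4\|y\|^2$. There is a constant $K$, independent of $\varepsilon$ and $\theta$, such that

$$\Big(1-\frac{\varepsilon\beta}2\Big)J\preceq\hat Q_j\preceq\Big(1+\frac{\varepsilon\beta}2\Big)J,\qquad\pm(\hat Q_j-\hat H_j)\preceq\Big(\frac1{2\varepsilon}+K\Big)J .$$

Subtract $(\frac1{2\varepsilon}+K)J$ from every $\hat H_j$. This leaves (3.5) unchanged, and now

$$0\preceq\hat S_j:=\hat Q_j-\hat H_j\preceq(1/\varepsilon+2K)J .$$

Form problem (3.4) with these matrices, with $(u,y)$ in place of $u$. Given a large $\sigma$, carry out the construction with $\varepsilon=1/(\sigma-\sqrt\sigma)$. The norm $|\cdot|^2=(1-\varepsilon\beta/2)J$ shows that the origin is of type $(1+\eta/\sigma,\sigma)$. Also $\rho\ge\exp(\gamma_0/\sigma^2)$, because $\gamma>\gamma_0$.

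Since $\|u_1\|>\|d_0\|$, we can choose $c$ so that (3.6) gives $t^+=0$ for the step from $(u_0,0)$ to $(u_1,0)$. Put $\hat x=(0,u_0,0)$, and let $\bar\pi\in\Lambda$ have weights $\mathbf 1_0$. By Step 4 and Lemma 3.2, the unique minimum norm increment at $(\hat x,\bar\pi)$ is $(0,d_0,0)$, and the new weights are $\mathbf 1_1$.

Conditions (3.5) are invariant under scaling, and the right-hand side of (3.6) scales quadratically. The orthogonal map $(u,(y_j))\mapsto(Ru,(Ry_{j-1}))$ shifts the index of the forms by one. By induction, the iterates from $(s\hat x,\bar\pi)$ are $x^k=s(0,u_k,0)$. Finally, by Lemma 2.3(i), any fixed number of these steps lies in a given $U_r$ once $s$ is small. Hence $\rho(0)\ge\rho$. □

Since $\Gamma$ is increasing and $\Gamma(4\sqrt2/9)=0$, the two theorems locate the threshold.

**Corollary 3.4.** *Fix $\eta\ge0$. As $\sigma\to\infty$, the supremum of $\rho(\bar x)$ over all problems and points of type $(1+\eta/\sigma,\sigma)$ is $\exp((\Gamma(\eta)+o(1))/\sigma^2)$. For all sufficiently large $\sigma$, the following hold.*

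(i) *If $\eta<4\sqrt2/9$, Algorithm 2.2 is locally convergent at every point of this type.*

(ii) *If $\eta>4\sqrt2/9$, there is a problem whose unique minimizer is of this type and for which $\|x^k\|\to\infty$ from starting points arbitrarily close to it, with an exact initial multiplier.*

*Remark 3.5.* The conditions with and without the sigma term now behave differently. Suppose $H_\pi$ itself is positive definite on $\operatorname{aff}C$ for all $\pi\in\Lambda$. Then (2.1) holds with $\sigma=\kappa$. Apply Corollary 3.4(i) with $\eta=1/2$ and one fixed large $\sigma_0\ge2$. It gives local convergence for all such problems with $\kappa\le1+1/(2\sigma_0)$, an absolute constant greater than one. With the sigma term, Corollary 3.4(ii) gives divergence for every $\kappa>1$.

### 3.3. Linear convergence from almost every starting point

The sharpness proved above is asymptotic in $\sigma$. Moreover, the steps in Theorem 3.3 are minimum norm stationary points, as in [3], and we do not claim that they minimize the subproblems. The next example works for every $\sigma>0$, and its subproblems leave no choice of step. For $x=(t,u)\in\mathbb R\times\mathbb R^2$, consider

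$$\min\ t+\frac12\|u\|^2\quad\text{s.t.}\quad\begin{pmatrix}2&\sqrt\sigma\,u^T\\\sqrt\sigma\,u&tI+\frac\sigma2uu^T\end{pmatrix}\succeq0 . \tag{3.14}$$

The Schur complement is $tI$, so the feasible set is the half-space $t\ge0$. The multipliers at the solution $\bar x=0$ are $-\operatorname{diag}(0,Z)$ with $Z\succeq0$ and $\operatorname{tr}Z=1$. On $C=\{t=0\}$ we have

$$H_\pi=I-\sigma Z,\qquad S_\pi=\sigma Z,\qquad Q_\pi=I.$$

Thus $\bar x$ is of type $(1,\sigma)$. Let $-Z_k$ denote the lower right $2\times2$ block of $\mu^k$.

**Theorem 3.6.** *Let $\sigma>0$, and start Algorithm 2.2 for (3.14) in the open set $\{Z_0\prec(1+1/\sigma)I\}$, which contains $\{\bar x\}\times\Lambda$. Every subproblem has exactly one stationary point, and this point is its global minimizer. For almost every such starting point,*

$$\lim_{k\to\infty}\frac{\|x^{k+2}\|}{\|x^k\|}\in\Big(0,\frac{\sigma^2}{(1+\sigma)(2+\sigma)}\Big].$$

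*The right endpoint is attained from points arbitrarily close to $\{\bar x\}\times\Lambda$.*

*Proof.* Put $d_k=u^{k+1}-u^k$. The Schur complement of the linearized constraint is $t^{k+1}I-\frac\sigma2d_kd_k^T$. Since $Z_{k+1}\succeq0$ has trace one and is complementary to it, we have $t^{k+1}=\frac\sigma2\|d_k\|^2$ and $Z_{k+1}d_k=d_k$. Stationarity in $u$ reads $u^k+(I-\sigma Z_k)d_k+\sigma Z_{k+1}d_k=0$, that is,

$$\big(I+\sigma(I-Z_k)\big)d_k=-u^k. \tag{3.15}$$

The matrix in (3.15) is positive definite, and it is the Hessian of the subproblem after $t$ is eliminated. This proves the first assertion. If $u^k\ne0$, then $Z_{k+1}$ is the orthogonal projector onto $\mathbb Rd_k$.

Suppose $Z_k$ is a rank-one orthogonal projector and

$$\vartheta_k:=\frac{\|Z_ku^k\|}{\|(I-Z_k)u^k\|}\in(0,\infty).$$

Then (3.15) gives

$$u^{k+1}=\frac\sigma{1+\sigma}(I-Z_k)u^k,\qquad d_k=-Z_ku^k-\frac1{1+\sigma}(I-Z_k)u^k .$$

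The number $\vartheta_{k+1}$ is the cotangent of the angle between the lines spanned by these two vectors. Hence

$$\vartheta_{k+1}=\frac1{(1+\sigma)\vartheta_k},\qquad\frac{\|u^{k+1}\|}{\|u^k\|}=\frac\sigma{(1+\sigma)\sqrt{1+\vartheta_k^2}} .$$

From this index on, $\vartheta_k$ has period two, and $\|u^{k+2}\|/\|u^k\|$ is a positive constant. Since

$$(1+\vartheta_k^2)(1+\vartheta_{k+1}^2)\ge(1+\vartheta_k\vartheta_{k+1})^2=\Big(\frac{2+\sigma}{1+\sigma}\Big)^2,$$

this constant is at most the stated endpoint. Equality holds if $Z_0$ is a rank-one orthogonal projector and $\vartheta_0^2=1/(1+\sigma)$. Also $t^k=O(\|u^k\|^2)$, so the ratios for $x^k$ have the same limit.

It remains to check that $\vartheta_1\in(0,\infty)$ for almost every starting point. This holds when $u^1=\sigma(Z_0-I)d_0$ is neither parallel nor orthogonal to $d_0$. If $Z_0$ is not a multiple of $I$, the condition excludes at most four lines of vectors $d_0$. By (3.15), it excludes at most four lines of vectors $u^0$. □
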